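# Exact Memory Requirements of Nearly Efficient Distributed and Recursive Estimation in Gaussian State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental recursive prediction error (IRPE) algorithm of Ram, Veeravalli and Nedić estimates a $d$-dimensional parameter while each sensor stores one Kalman filter and $d$ gradient filters. We determine how far any nearly efficient algorithm can compress this summary. We treat smooth, stable Gaussian models with independent sensors and a parameter in a small fixed ball around a regular point. At every time $k$, the mean-square error, averaged over a smooth prior, must be within a factor $1+O(k^{-\gamma})$ of the Cramér–Rao bound, where $0<\gamma<1$. The least memory that permits this is $\left(d+\gamma(d+n)/2\right)\log_2k$ bits, to leading order. Here $n$ is the McMillan degree of the causal part of the gradient of the inverse spectral density. The lower bound covers nonlinear, randomized and time-varying algorithms with unlimited communication, and an incremental algorithm attains it. In some models $n$ equals the full number of IRPE filter states. We also find the exact additional memory needed when communication follows a fixed sparse schedule, with data common to all sensors counted once.

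## I. Introduction

A sensor that runs for a long time cannot keep its measurements. It must replace them with a summary, and the size of that summary limits the accuracy of every later estimate.

Ram, Veeravalli and Nedić [1] proposed such a summary for sensors that observe parametrized linear state-space processes. Their IRPE algorithm is an incremental form of the recursive prediction error method [2]. It passes a $d$-dimensional iterate around the network in every slot. A sensor whose model has order $q$ also keeps $q(d+1)$ numbers, namely the state of its Kalman predictor and the $d$ derivatives of that state. We ask which of these ingredients can be dropped if the estimate is to remain nearly as accurate as one computed from all the data.

It is classical that a system with $p$ outputs needs at most $q(p+1)$ filter states to generate its gradients [3], [4]. That is a result about linear realizations, and it leaves open whether a different kind of algorithm could store less. Recent work studies the realization of parameter derivatives of a linear recurrence [5] and lower bounds for predictors built from fixed filters [6].

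Estimation by general finite-state machines is surveyed in [7]. Leighton and Rivest [8] showed that a time-invariant machine needs order $k$ states to estimate the bias of a coin with mean-square error $1/k$. Braverman, Garg and Woodruff [9] proved a logarithmic memory bound for the coin problem with time-varying machines. We borrow from them the idea of adding contributions from many time scales. Wu, Wang and Deng [10] separate working memory from the size of the answer in streaming mean estimation. These results concern independent samples and are antecedents of the term $d\log_2k$ in our formula.

Our contribution is the exact dependence of memory on the accuracy, the dynamics and the frequency of communication. To our knowledge, it is the first lower bound showing that gradient filters are needed by arbitrary nearly efficient recursive estimators.

Sections II and III give the problem and notation, and Section IV outlines the argument. Section V contains preliminaries. The algorithm and the two main theorems are in Section VI. Section VII discusses extensions, Section VIII gives an example, and Section IX concludes. The main theorems are proved in the Appendix.

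## II. Problem Formulation

As in [1], sensor $i\in\{1,\dots,m\}$ observes
$$\Theta_i(k+1)=D_i(x)\Theta_i(k)+W_i(k;x),\qquad R_i(k)=H_i\Theta_i(k)+V_i(k),\tag{1}$$
where $x\in\mathbb R^d$, $\Theta_i(k)\in\mathbb R^q$ and $R_i(k)\in\mathbb R^p$. Let $Y_k$ stack the measurements of slot $k$.

Let $\Phi_i(\omega;x)$ be the stationary spectral density of $R_i$, and write $\partial_\ell=\partial/\partial x^{(\ell)}$. The Fisher information per slot is $J=\sum_iJ_i$, where
$$(J_i)_{\ell\ell'}=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}\left(\Phi_i^{-1}\partial_\ell\Phi_i\,\Phi_i^{-1}\partial_{\ell'}\Phi_i\right)d\omega .$$
Let $\Psi_{i,h}$ be the lag-$h$ Fourier coefficient of $\Phi_i^{-1}$, and put $K^{(\ell)}_{i,h}=-\frac12\partial_\ell\Psi_{i,h}$. Form the block Hankel matrix
$$\mathcal H_i(x)=\left[K^{(\ell)}_{i,h+h'-1}\right],$$
with block rows indexed by $(\ell,h)$ and block columns by $h'$, for $h,h'\ge1$. Define
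$$n_i=\operatorname{rank}\mathcal H_i,\qquad d_i=\operatorname{rank}J_i,\qquad n=\sum_in_i,\qquad\bar d=\sum_id_i .$$
We call the McMillan degree $n_i$ the *sensitivity order* of sensor $i$.

We assume the following conditions.

1. The noises are mutually independent, zero-mean, white and Gaussian, with $\operatorname{Cov}V_i\succ0$. The matrices $D_i$ and $\operatorname{Cov}W_i$ are $C^\infty$ near a point $x_0$, and $D_i(x_0)$ is stable. The initial states $\Theta_i(1)$ are independent of each other and of the noises. They are zero-mean Gaussian with the steady-state prediction error covariance, so the time-invariant Kalman predictor is exact.
2. The point $x_0$ is *regular*: $J(x_0)\succ0$, and each $n_i$ and $d_i$ is constant near $x_0$.
3. The set $X$ is a sufficiently small closed ball around $x_0$, whose radius depends only on the model. The parameter has a smooth prior density $\pi$, compactly supported in the interior of $X$, with $\int|\nabla\pi|^2/\pi<\infty$.

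The ranks in Condition 2 are bounded (see Lemma 2) and lower semicontinuous. They are therefore locally constant on an open dense set.

**Algorithms.** After slot $k$, an algorithm retains a summary $M_k=(M_{0,k},M_{1,k},\dots,M_{m,k})$ of $B_k$ bits in total. Register $i\ge1$ belongs to sensor $i$. Register $0$ is readable by all sensors and is counted once. The algorithm fixes a set of *communication slots* in advance.

- In a communication slot, $M_k$ is any function of $(M_{k-1},Y_k)$.
- In any other slot, register $0$ is unchanged, and $M_{i,k}$ is any function of $(M_{0,k-1},M_{i,k-1},R_i(k))$.

The estimate $\hat x_k\in X$ is any function of $M_k$. All these functions are measurable and may depend on $k$ and on an independent random seed $\xi$. The clock, the seed and computation within a slot are free.

The *memory exponent* and the *normalized risk* are
$$b=\limsup_{k\to\infty}\frac{B_k}{\log_2k},\qquad\rho_k=\frac kd\,\mathsf E\left[(\hat x_k-x)^TJ(x)(\hat x_k-x)\right],$$
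where the expectation includes $x\sim\pi$. The Cramér–Rao value of $\rho_k$ is $1$. An algorithm is **$\gamma$-accurate** if $\rho_k\le1+O(k^{-\gamma})$. It is **$\beta$-sparse** if only $O(N^{1-\beta})$ of the first $N$ slots are communication slots.

## III. Notation

We write $Y_{(s,t]}$ for $(Y_{s+1},\dots,Y_t)$, and use $Y_{\le t}$ and $Y_{>t}$ similarly. A system matrix without a sensor index denotes the block-diagonal matrix over all sensors.

The $L^r$ norm of a random vector is $\|\cdot\|_r$, and $\|\cdot\|_F$ is the Frobenius norm. Euclidean projection onto $X$ is $\mathcal P_X$. Constants $c,C>0$ and $\lambda\in(0,1)$ do not depend on time or on $x$. We write $O_P(a_N)$ for a quantity whose ratio to $a_N$ is bounded in probability.

## IV. Overview

A $\gamma$-accurate algorithm must reproduce the score of the data with a squared error of order $k^{-\gamma}$ per slot. Its summary must then hold the following four things.

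| Content | Bits, in units of $\log_2k$ |
|---|---|
| The parameter, to precision $k^{-1/2}$ | $d/2$ |
| Fluctuations of the score, from size $\sqrt k$ down to size $1$ | $d/2$ |
| Further digits of the score, down to size $k^{-\gamma/2}$ | $\gamma d/2$ |
| The $n$ linear functions of the past that multiply future measurements in the score | $\gamma n/2$ |

The lower bound must show that an arbitrary summary contains all four and that their costs add. We decode each quantity from the summary, and then bound the probability that one fixed value of the summary agrees with all of them.

## V. Preliminaries

### A. The score

Let $G$ be the Kalman gain, $F=D-GH$, and $\Lambda$ the innovation covariance. They are smooth in $x$, and $F$ is stable. The innovations are $\sum_{h=0}^{k-1}T_hY_{k-h}$, where $T_0=I$ and $T_h=-HF^{h-1}G$. Hence the inverse covariance $\Omega$ of $Y=Y_{\le N}$ has blocks
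$$\Omega_{kk'}=\sum_{l=\max(k,k')}^{N}T_{l-k}^T\Lambda^{-1}T_{l-k'} .\tag{2}$$
The score $S_N$ has components
$$S_N^{(\ell)}=Y^TQ^{(\ell)}Y-\mathsf E_x\left[Y^TQ^{(\ell)}Y\right],\qquad Q^{(\ell)}=-\tfrac12\partial_\ell\Omega .$$
The coefficients $T_h$ and those of the inverse filter, $HD^{h-1}G$, decay exponentially, as do their derivatives. Extending the sum in (2) to infinity gives $\Psi_{k-k'}$. It follows that
$$cI\preceq\Omega\preceq CI,\qquad\Omega_{kk'},\,Q^{(\ell)}_{kk'}=O(\lambda^{|k-k'|}),\qquad Q^{(\ell)}_{kk'}=K^{(\ell)}_{k-k'}+O(\lambda^{2N-k-k'}).\tag{3}$$
The increments of $S_N$ are martingale differences whose covariances converge exponentially to $J$. Thus $\operatorname{Cov}_xS_N=NJ+O(1)$. Parseval's identity also gives
$$c\,\theta^TJ_i\theta\le\sum_{h\in\mathbb Z}\Big\|\sum_\ell\theta_\ell K^{(\ell)}_{i,h}\Big\|_F^2\le C\,\theta^TJ_i\theta .\tag{4}$$

The next lemma keeps the remainder in the usual proof of the van Trees inequality [11].

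**Lemma 1.** *For $0<\gamma<1$, an algorithm is $\gamma$-accurate if and only if*
$$\mathsf E\left|S_N-NJ(x)(\hat x_N-x)\right|^2=O(N^{1-\gamma}).\tag{5}$$

*Proof.* Integration by parts in $x$ gives $\mathsf E[(\hat x_N-x)^T(S_N+\nabla\log\pi)]=d$. Expanding the square, we obtain
$$\mathsf E\left|J^{-1/2}(S_N+\nabla\log\pi)-NJ^{1/2}(\hat x_N-x)\right|^2=Nd(\rho_N-1)+O(1).$$
The claim follows because $\|\nabla\log\pi\|_2<\infty$ and $cI\preceq J\preceq CI$. ∎

### B. Sensitivity filters

The following lemma combines the classical order reduction [3], [4] with the Ho–Kalman realization [12].

**Lemma 2.** *We have $n_i\le q(1+\min\{d,p\})$. There is a realization*
$$K^{(\ell)}_{i,h}=\mathsf C^{(\ell)}_i\mathsf F_i^{h-1}\mathsf G_i\qquad(h\ge1)$$
*of order $n_i$, continuous on $X$, with $\|\mathsf F_i^h\|\le C\lambda^h$. Moreover, $\sum_\ell\theta_\ell\mathsf C_i^{(\ell)}=0$ whenever $J_i\theta=0$.*

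*Proof.* Drop the index $i$. By (2), $\Psi_h=EF^{h-1}G$ for $h\ge1$ and some smooth matrix $E$. The rows of $\mathcal H$ therefore lie in the span of the $q(d+1)$ rows of $\mathcal C=[G,FG,\dots]$ and $\partial_1\mathcal C,\dots,\partial_d\mathcal C$. With the parameter frozen, these rows are the functionals of the past that IRPE stores.

Let $\chi$ be the characteristic polynomial of $F$, and let $\mathsf S$ be the left shift of block sequences. Differentiating $\chi(\mathsf S)\mathcal C=0$ gives $\chi(\mathsf S)\partial_\ell\mathcal C=-(\partial_\ell\chi)(F)\mathcal C$. So $\chi(\mathsf S)$ maps the span into a space of dimension at most $q$. Its kernel has dimension at most $pq$, which proves the bound.

Choose $n_i$ rows of $\mathcal H$ that are independent at $x_0$, and write them as $\mathcal B=[\mathsf B_1,\mathsf B_2,\dots]$. They are a basis of the row space throughout $X$, with singular values at least $c$. Their shifts are also rows of $\mathcal H$, so $\mathsf S\mathcal B=\mathsf F\mathcal B$ for a continuous matrix $\mathsf F$.

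Set $\mathsf G=\mathsf B_1$, and define $\mathsf C^{(\ell)}$ by writing block row $(\ell,1)$ as $\mathsf C^{(\ell)}\mathcal B$. The decay follows from $\mathsf F^h\mathcal B=\mathsf S^h\mathcal B$. The last claim follows from (4). ∎

## VI. Memory-Optimal Incremental Algorithm

The algorithm is a one-step scoring method applied to Whittle's approximation of the likelihood. We describe it first in exact arithmetic.

Time is divided into epochs $(t,2t]$, where $t=t_0,2t_0,4t_0,\dots$ and $t_0$ is a large constant. Up to time $t_0$, the estimate is $\tilde x_k=x_0$. At the start of an epoch, let the *anchor* $a$ be the point nearest to $\tilde x_t$ in a $t^{-1/2}$-net of $X$ with $O(t^{d/2})$ points.

With all matrices evaluated at $a$, sensor $i$ starts from $z_{i,t+1}=0$ and computes
$$\begin{aligned}\sigma^{(\ell)}_{i,k}(a)&=R_i(k)^TK^{(\ell)}_{i,0}R_i(k)+2R_i(k)^T\mathsf C_i^{(\ell)}z_{i,k}-c_i^{(\ell)}(a),\\ z_{i,k+1}&=\mathsf F_iz_{i,k}+\mathsf G_iR_i(k).\end{aligned}\tag{6}$$
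The constant $c_i^{(\ell)}(a)$ makes the stationary mean zero when $x=a$. The network maintains
$$u_k=tJ(a)(\tilde x_t-a)+\sum_{t<k'\le k}\sum_i\sigma_{i,k'}(a),\qquad\tilde x_k=\mathcal P_X\left[a+(kJ(a))^{-1}u_k\right].\tag{7}$$
The pair $(a,u)$ travels around the cycle once per slot, and each sensor adds its own term. Only the sensor that forms the estimate and the anchor needs $J$.

Numbers are stored on the floating-point grids
$$\mathbb F(\eta)=\left\{\pm\left((1+\eta)^h-1\right):h=0,1,\dots\right\}.$$
A number $y$ is rounded at random to one of its two neighbors so that the error has mean zero. The error is at most $\eta(1+|y|)$. Each grid saturates at its first point of magnitude above $t^4$, so a stored number takes $\log_2(1/\eta)+O(\log\log t)$ bits.

Put $\Delta=t^{-\gamma/2}$. We store the filter coordinates on $\mathbb F(\Delta)$ and the coordinates of $u$ on $\mathbb F(\Delta/\sqrt t)$. The output is $\hat x_k=\tilde x_k$.

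### A. Memory result

**Theorem 1.** *Let Conditions 1–3 hold and let $0<\gamma<1$. Every $\gamma$-accurate algorithm satisfies*
$$b\ \ge\ b_1:=d+\frac\gamma2(d+n).$$
*The incremental algorithm above is $\gamma$-accurate and has $B_k\le b_1\log_2k+O(\log\log k)$.*

In terms of the relative excess risk $\varepsilon=k^{-\gamma}$, the optimal memory is, to leading order,
$$d\log_2k+\frac{d+n}2\log_2\frac1\varepsilon .$$
Thus $d+n$ is the number of real quantities that any such algorithm effectively carries, however they are encoded. A fusion center cannot use less memory than the incremental scheme.

### B. Communication versus memory: Tradeoff

For a $\beta$-sparse version, let $w=\lceil t^\beta\rceil$ and communicate in slots $t+1,\,t+1+w,\dots$ of each epoch. Store $u$ as $u^0+\sum_iu^i$. The pair $(a,u^0)$ is in register $0$. Sensor $i$ holds $u^i\in\operatorname{range}J_i(a)$ as $d_i$ coordinates in an orthonormal basis.

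At the start of a communication slot, form the sum $u$. Let $u^0$ be its nearest point with coordinates in $\mathbb F(\sqrt{w/t})$, and set
$$u^i=J_i(a)J(a)^{-1}(u-u^0).$$
This leaves the sum unchanged. In every slot, sensor $i$ adds $\sigma_{i,k}$ to $u^i$ and rounds to $\mathbb F(\Delta/\sqrt w)$. By (4) and Lemma 2, $\sigma_{i,k}$ lies in $\operatorname{range}J_i(a)$ even when the filter state is rounded.

The new anchor is computed from the full sum. The output $\hat x_k$ is given by (7) with $u^0$ in place of $u_k$, so it needs no extra communication.

**Theorem 2.** *Let Conditions 1–3 hold, let $0<\gamma<1$, and let $0<\beta\le1-\gamma$. Every $\gamma$-accurate, $\beta$-sparse algorithm satisfies*
$$b\ \ge\ b_2:=d+\frac\gamma2(d+n)+\frac{\beta+\gamma}2(\bar d-d).$$
*The sparse version above is $\gamma$-accurate and $\beta$-sparse. With register $0$ counted once, it has $B_k\le b_2\log_2k+O(\log\log k)$.*

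Sparse communication is free exactly when $\bar d=d$, that is, when the sensors carry information about linearly independent sets of directions. Otherwise $b_2-b_1$ stays positive even as $\beta\downarrow0$. The frequent exchange used in [1] then saves memory over every polynomially sparser fixed schedule.

## VII. Extensions

The proofs do not require $p$ and $q$ to be the same at all sensors. A cluster in the hybrid scheme of [1] may therefore be treated as one sensor, provided distinct clusters are independent.

If all the sensors are dependent and their joint model satisfies Conditions 1–3, we may take $m=1$. The lower bound of Theorem 1 then applies to every distributed algorithm, with $J$ and $n$ computed from the joint spectrum. In this case the matching algorithm runs at a fusion center.

## VIII. Application

We now show that the IRPE filter count can be optimal. In (1), take $p=q$, $H_i=\operatorname{Cov}W_i=\operatorname{Cov}V_i=I$, and
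$$D_i(x)=\operatorname{diag}(\delta_1,\dots,\delta_q)+\sum_{\ell=1}^dx^{(\ell)}E_\ell ,\tag{8}$$
with distinct $\delta_j\in(0,1)$ and symmetric matrices $E_\ell$. Near $x_0=0$, this system is stable, observable and controllable.

**Theorem 3.** *If $d\le q(q+1)/2$, then for almost every choice of the $E_\ell$, the point $x_0=0$ is regular, $d_i=d$, and $n_i=q(1+\min\{d,q\})$.*

*Proof.* Let $\delta_j(x)$ and $v_j(x)$ be the eigenvalues and unit eigenvectors of $D_i(x)$. In direction $v_j$, the inverse spectral density is $1-(2+\delta_j^2-2\delta_j\cos\omega)^{-1}$. Hence, for $h\ge1$,
$$\Psi_{i,h}=\sum_j\kappa_j\zeta_j^hv_jv_j^T,\qquad\zeta_j+\zeta_j^{-1}=\delta_j+2\delta_j^{-1},$$
where $0<\zeta_j<1$ and $\kappa_j\ne0$. The map $\delta_j\mapsto\zeta_j$ has positive derivative, so the $\zeta_j$ are distinct. At $x=0$,
$$\partial_\ell\delta_j=(E_\ell)_{jj},\qquad\partial_\ell v_j=\sum_{j'\ne j}\frac{(E_\ell)_{j'j}}{\delta_j-\delta_{j'}}\,v_{j'} .\tag{9}$$

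Let $f_j$ be the row sequence $(\zeta_j^{h'}v_j^T)_{h'\ge1}$. Block row $(\ell,h)$ of $\mathcal H_i$ is $-\frac12\partial_\ell\sum_j\kappa_j\zeta_j^{h-1}v_jf_j$. The $2q$ sequences $\zeta_j^h$ and $h\zeta_j^h$ are linearly independent, so their coefficients span the row space. If every $(E_1)_{jj}\neq0$, the row space is therefore spanned by all the $f_j$ and $\partial_\ell f_j$.

The spans belonging to different $j$ are independent. By (9), the linear map $E_\ell v_j\mapsto\partial_\ell f_j$ is injective modulo $f_j$. Thus
$$n_i=\sum_j\left(1+\dim\operatorname{span}\{E_1v_j,\dots,E_dv_j\}\right),$$
which equals $q(1+\min\{d,q\})$ for almost every choice. This is the largest value allowed by the first part of Lemma 2, whose proof does not use Condition 2. It therefore persists near $0$.

Finally, $D_i$ is the stationary lag-two covariance times the inverse of the lag-one covariance. A direction $\theta$ in which $\Phi_i$ has zero derivative therefore satisfies $\sum_\ell\theta_\ell E_\ell=0$. For linearly independent $E_\ell$, this gives $J_i\succ0$. ∎

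For $d\le q$, Theorem 1 gives
$$b_1=d+\frac\gamma2\left(d+mq(d+1)\right).$$
The quantity in parentheses is exactly the number of reals in the IRPE summary. By contrast, a sensor with scalar output never needs more than $2q$ filter states, whatever $d$ is.

## IX. Conclusions

For nearly efficient estimation, the $q(d+1)$ filter states of IRPE can be reduced to the sensitivity order and no further. An incremental algorithm attains the optimal memory, and sparse communication has an exact additional cost.

The results assume Gaussian noise, a small parameter ball and accuracy at all times. They do not address algorithms that need only be consistent, or accurate at a single terminal time. If every sensor is charged for its own copy of register $0$, the lower bound of Theorem 2 remains valid, but we do not claim that it is attained.

## Appendix

### A. Proof of the lower bounds in Theorems 1 and 2

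We first bound the density of a vector of Gaussian quadratic forms. We then find a time at which the summary determines many such forms, and count its values.

#### 1) A density bound

**Lemma 3.** *Let $z$ be a Gaussian vector of dimension at most $Cw$, with any mean and with covariance between $cI$ and $CI$. Let $U(z)\in\mathbb R^r$ be a vector of quadratic polynomials. Suppose that, for each unit vector $\theta$, the symmetric matrix $Q_\theta$ of $\theta^TU$ satisfies $\|Q_\theta\|\le C$ and $\|Q_\theta\|_F^2\ge cw$. Let $Z$ have $n$ rows, with $ZZ^T\succeq cI$ (possibly $n=0$). For fixed $r,n$ and large $w$, the density of $(U(z),Zz)$ is $O(w^{-r/2})$.*

*Proof.* The norm bounds imply that $Q_\theta$ has at least $c_1w$ eigenvalues of modulus at least $c_1$, for some $c_1>0$. The density of $Zz$ is bounded.

Given $Zz$, the vector $z$ is a constant plus $Eg$, where $g$ is standard Gaussian and $E$ maps onto $\ker Z$ with singular values at least $\sqrt c$. By interlacing, $E^TQ_\theta E$ has at least $c_1w-2n$ eigenvalues of modulus at least $cc_1$.

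For a scalar standard Gaussian $g$ and real $s,s'$, the modulus of $\mathsf E\exp(\mathrm i(sg^2+s'g))$ is at most $(1+4s^2)^{-1/4}$. The conditional characteristic function of $U$ at any $\theta\in\mathbb R^r$ therefore has modulus at most $(1+c_2|\theta|^2)^{-c_2w}$. Its integral is $O(w^{-r/2})$, and Fourier inversion completes the proof. ∎

#### 2) Reduction to a banded model

Fix a $\gamma$-accurate algorithm and a large $N$. Put $L=\lceil\log^2N\rceil$, and replace $T_h$ by zero for $h>L$ in (2).

This changes $\Omega$ and $Q^{(\ell)}$ by less than any power of $1/N$. The same holds for the law of the data in total variation. The vector inside (5) has polynomially bounded fourth moments under both laws, because $\hat x_N\in X$. Hence (5) remains valid after the change, and so does
$$\mathsf E|\hat x_t-x|^2\le C/N\qquad(N/2\le t\le N).\tag{10}$$

We work in this model from now on. The sensors remain independent given $x$, and $\Omega_{kk'}=Q^{(\ell)}_{kk'}=0$ when $|k-k'|>L$. Functions below may depend on $x$ and $\xi$ without this being shown.

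Define $A_{s,t}\in\mathbb R^d$ by
$$A^{(\ell)}_{s,t}=\sum_{k,k'\in(s,t]}Y_k^TQ^{(\ell)}_{kk'}Y_{k'} .$$
It is a sum $\sum_iA^i_{s,t}$ of terms that each involve one sensor. Let
$$\bar S_t=\mathsf E[S_N\mid x,\xi,M_t,Y_{>t}].$$
The conditioning $\sigma$-fields decrease with $t$, and $\bar S_0=S_N$. By orthogonality and (5),
$$\sum_{t=1}^N\mathsf E|\bar S_{t-1}-\bar S_t|^2=\mathsf E|S_N-\bar S_N|^2=O(N^{1-\gamma}).\tag{11}$$

The difference $S_N-A_{t,N}$ depends only on $Y_{\le t+L}$. Since $\Omega$ is banded, $Y_{\le t}$ and $Y_{>t+L}$ are independent given $x$ and $Y_{(t,t+L]}$. Consequently, for some function $\Gamma_t$,
$$\bar S_t=A_{t,N}+\Gamma_t(M_t,Y_{(t,t+L]}).\tag{12}$$

#### 3) Choice of a time

Fix $\delta\in(0,\gamma/3)$ with $1/\delta$ an integer. For Theorem 2, also require $\delta<\beta$. Constants may now depend on $\delta$. Let
$$w_j=\lfloor N^{j\delta}\rfloor,\qquad1\le j\le j_1:=1/\delta-1 .$$
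For Theorem 1, set $j_0=0$. For Theorem 2, let $j_0$ be the largest $j$ with $j\delta<\beta$.

By (11), orthogonality and Markov's inequality, at least half of the times $t\in[N/2,3N/4]$ satisfy
$$\mathsf E|\bar S_{t-w_j}-\bar S_t|^2\le Cw_jN^{-\gamma}\qquad\text{for all }j.\tag{13}$$
For a $\beta$-sparse algorithm, only $O(N^{1-\beta}w_{j_0})=o(N)$ times $t$ have a communication slot in $(t-w_{j_0},t]$. Fix a $t$ that satisfies (13) and, in the sparse case, has no such slot. Put $s_j=t-w_j$ and $\tau_j=s_j+L$.

#### 4) Decoding the summary

Let $y^-=Y_{(t-L,t]}$ and $y^+=Y_{(t,t+L]}$. Let $Z^{(\ell)}$ be the submatrix of $Q^{(\ell)}$ with rows indexed by $y^+$ and columns by $y^-$. By (12),
$$\bar S_{s_j}-\bar S_t=\Gamma_{s_j}+A_{s_j,t}+2\left((y^+)^TZ^{(\ell)}y^-\right)_{\ell\le d}-\Gamma_t(M_t,y^+),\tag{14}$$
where $\Gamma_{s_j}=\Gamma_{s_j}(M_{s_j},Y_{(s_j,\tau_j]})$ is a function of $Y_{\le\tau_j}$.

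By (3), the stack of the $Z^{(\ell)}$ is, up to reordering and an error $o(1)$, the section $h,h'\le L$ of $\bigoplus_i\mathcal H_i$. Its $n$-th singular value is therefore at least $c$. Let $Z$ be the $n$-row matrix obtained by projecting this stack onto its $n$ leading left singular vectors. If $n=0$, all statements about $Z$ are omitted.

**Claim 1.** *There are functions $\alpha$ and $\psi$ such that, for all $j$,*
$$A_{s_j,t}=\alpha(M_t)-\Gamma_{s_j}+O_P\big(\sqrt{w_jN^{-\gamma}}\big),\qquad Zy^-=\psi(M_t)+O_P\big(\sqrt{w_1N^{-\gamma}}\big).$$

*Proof.* Given $x$ and $Y_{\le t}$, the vector $y^+$ has law $P=\mathcal N(\bar y,\Sigma)$. The matrix $\Sigma$ does not depend on the data and lies between $cI$ and $CI$. The mean $\bar y$ is a subvector of $-\Omega_{++}^{-1}\Omega_{+-}Y_{\le t}$, where $+$ and $-$ index the slots after and up to $t$. By (3), $\|\Omega_{+-}\|_F\le C$, so $|\bar y|=O_P(1)$.

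Let $\nu=\mathcal N(0,\Sigma)$. Then
$$\frac{d\nu}{dP}\,d\nu=\exp(\bar y^T\Sigma^{-1}\bar y)\,d\mathcal N(-\bar y,\Sigma).$$
For any scalar function $f$, the Cauchy–Schwarz inequality now gives
$$\left|\int f\,d\nu\right|+\left|\int f(y)\Sigma^{-1}y\,d\nu(y)\right|\le Ce^{C|\bar y|^2}\|f\|_{L^2(P)} .\tag{15}$$
The second integral is bounded by testing it against unit vectors, so $C$ does not depend on $L$.

Apply (15) to each component of (14), viewed as a function of $y^+$. By (13), the right side is $O_P(\sqrt{w_jN^{-\gamma}})$. The two integrals are
$$\Gamma^{(\ell)}_{s_j}+A^{(\ell)}_{s_j,t}-\int\Gamma^{(\ell)}_t(M_t,y)\,d\nu\qquad\text{and}\qquad2Z^{(\ell)}y^--\int\Gamma_t^{(\ell)}(M_t,y)\Sigma^{-1}y\,d\nu .$$
The integrals of $\Gamma_t$ depend on the data only through $M_t$. The first defines $\alpha$. Halving and projecting the second defines $\psi$. ∎

In a window without communication, we can decode each sensor's contribution separately.

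- For $j>j_0$, let $U_j(t')=A_{s_j,t'}$ and $r_j=d$.
- For $j\le j_0$, let $U_j(t')$ list the coordinates of each $A^i_{s_j,t'}$ along an orthonormal basis of $\operatorname{range}J_i(x)$, and let $r_j=\bar d$.

**Claim 2.** *There are functions $\alpha_j$, which may use an additional independent seed, such that*
$$U_j(t)=\alpha_j(M_t,Y_{\le\tau_j})+O_P\big(\sqrt{w_jN^{-\gamma}}\big).$$

*Proof.* For $j>j_0$, this is Claim 1. Let $j\le j_0$ and fix a sensor $i$. Use the new seed to resample the other sensors' measurements in $(\tau_j,t]$ from their law given $x$ and $Y_{\le\tau_j}$. The sensors are independent, so the modified data have the original law and satisfy Claim 1.

There is no communication in $(\tau_j,t]$. Hence registers $0$ and $i$ at time $t$ are unchanged, as are $\Gamma_{s_j}$ and $A^i_{s_j,t}$. The other registers and the other terms $A^{i'}_{s_j,t}$ are now functions of $x$, $Y_{\le\tau_j}$ and the seeds. Solving the first relation of Claim 1 for $A^i_{s_j,t}$ gives the required function. ∎

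#### 5) Rest of the proof

For $j\ge2$, the difference $U_j(t)-U_j(\tau_{j-1})$ consists of quadratic forms whose matrices have Frobenius norm $O(\sqrt{w_{j-1}})$. It is thus within $O_P(\sqrt{w_{j-1}})$ of its mean given $x$, which we absorb into $\alpha_j$. Also, $w_jN^{-\gamma}=O(w_{j-1})$ because $\delta<\gamma$.

For each possible value $\mu$ of $M_t$, let $\hat x_t(\mu)$ be the corresponding estimate. Consider the events
$$\begin{aligned}\mathcal E_0(\mu)&:\quad|x-\hat x_t(\mu)|\le CN^{-1/2},\\ \mathcal E_1(\mu)&:\quad|U_1(t)-\alpha_1(\mu,Y_{\le\tau_1})|+|Zy^--\psi(\mu)|\le C\sqrt{w_1N^{-\gamma}},\\ \mathcal E_j(\mu)&:\quad|U_j(\tau_{j-1})-\alpha_j(\mu,Y_{\le\tau_j})|\le C\sqrt{w_{j-1}}\qquad(2\le j\le j_1).\end{aligned}$$
By (10) and the two claims, we can choose $C$ so that all these events hold at $\mu=M_t$ with probability at least $1/2$.

Now fix $\mu$ and the seeds. Reveal $x$ first, and then the measurements in order of time. Since $\pi$ is bounded, $\mathcal E_0(\mu)$ has probability $O(N^{-d/2})$.

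For $j\ge2$, condition on $x$ and $Y_{\le\tau_j}$. This determines $\mathcal E_0(\mu)$ and all events with index above $j$. Apply Lemma 3 to $z=Y_{(\tau_j,\tau_{j-1}]}$ with no linear forms. Its hypotheses follow from (3), (4) and the lower bound on the nonzero eigenvalues of $J_i$ given by Condition 2. The conditional probability of $\mathcal E_j(\mu)$ is thus
$$O\left((w_{j-1}/w_j)^{r_j/2}\right)=O(N^{-\delta r_j/2}).$$

Finally, condition on $x$ and $Y_{\le\tau_1}$. Apply Lemma 3 to $z=Y_{(\tau_1,t]}$, which contains $y^-$ for large $N$. The conditional probability of $\mathcal E_1(\mu)$ is
$$O\left(w_1^{-r_1/2}(w_1N^{-\gamma})^{(r_1+n)/2}\right)=O\left(N^{\delta n/2-\gamma(r_1+n)/2}\right).$$

Multiply these bounds and sum over the at most $2^{B_t}$ values of $\mu$. The sum must be at least $1/2$, so
$$\frac{B_t}{\log_2N}\ge\frac d2+\frac\delta2\sum_{j=2}^{j_1}r_j+\frac\gamma2(r_1+n)-\frac{\delta n}2-o(1).$$
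Let $N\to\infty$ and then $\delta\to0$. In Theorem 1, every $r_j$ equals $d$, and the limit is $b_1$. In Theorem 2, $r_1=\bar d$ and $\delta\sum_jr_j\to\beta\bar d+(1-\beta)d$, and the limit is $b_2$. ∎

### B. Proof of the upper bounds in Theorems 1 and 2

#### 1) Memory

In units of $\log_2t$, the anchor takes $d/2$ bits and the filters take $\gamma n/2$. The incremental accumulator takes $d(1+\gamma)/2$. The sparse accumulators take $d(1-\beta)/2+\bar d(\beta+\gamma)/2$. The totals are $b_1$ and $b_2$, up to $O(\log\log t)$ bits.

The sparse version has $O(t^{1-\beta})$ communication slots per epoch, so it is $\beta$-sparse. It remains to verify (5). We do so uniformly for fixed $x$ in the support of $\pi$.

#### 2) Exact increments

For deterministic $a$, the stationary mean of $\sigma^{(\ell)}_{i,k}(a)$ is
$$-\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}\left[\partial_\ell\Phi_i^{-1}(\omega;a)\left(\Phi_i(\omega;x)-\Phi_i(\omega;a)\right)\right]d\omega .$$
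By Taylor's theorem, this is the $\ell$-th component of $J_i(a)(x-a)$, plus $O(|x-a|^2)$. All transients decay exponentially. Hence, for an interval $\mathcal I$ within an epoch,
$$\sum_{k\in\mathcal I}\sigma_{i,k}(a)=\Xi_{i,\mathcal I}(a)+|\mathcal I|J_i(a)(x-a)+O\left(1+|\mathcal I||x-a|^2\right),\tag{16}$$
where $\Xi_{i,\mathcal I}(a)$ is the centered sum.

This sum and its derivatives in $a$ are centered Gaussian quadratic forms whose matrices have Frobenius norm $O(\sqrt{|\mathcal I|})$. Each of their $L^r$ norms has the same order. Sobolev embedding with $r>d$ gives
$$\Big\|\sup_{a\in X}\left(|\Xi_{i,\mathcal I}(a)|+|\nabla_a\Xi_{i,\mathcal I}(a)|\right)\Big\|_4\le C\sqrt{|\mathcal I|}.\tag{17}$$
We may therefore use (16) at the random anchor. Put $e_t=\sqrt t+t\|\tilde x_t-x\|_4$. Then $\|a-x\|_4\le e_t/t$, and
$$\Big\|\sum_{k\in\mathcal I}\sigma_{i,k}(a)\Big\|_4\le C\sqrt{|\mathcal I|/t}\;e_t .\tag{18}$$

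#### 3) Rounding errors

First run one epoch on unbounded grids. Conditionally on all the measurements, the rounding errors are martingale differences. For such differences $\epsilon_k$, we use Burkholder's inequality in the form
$$\Big\|\sum_k\epsilon_k\Big\|_4^2\le C\sum_k\|\epsilon_k\|_4^2 .$$

Let $z_*$ be the largest $L^8$ norm of a rounded filter state. Stability of $\mathsf F_i$ gives $z_*\le C(1+\Delta z_*)$, so $z_*\le C$ when $t_0$ is large. Each filter rounding error then has $L^8$ norm $O(\Delta)$.

In a sum of the increments (6) over $\mathcal I$, these errors appear linearly. Their coefficients depend only on the measurements and the anchor. They have bounded $L^8$ norms, which decay exponentially for errors made before $\mathcal I$. Filter rounding thus changes the sum by $O(\Delta\sqrt{|\mathcal I|})$ in $L^4$, and (18) remains valid.

Let $\epsilon_*$ be the largest $L^4$ norm of the accumulated rounding error in $u$. By (18), the stored sum has norm at most $C(e_t+\epsilon_*)$. In the incremental version, each accumulator rounding error therefore has norm at most
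$$C\Delta t^{-1/2}(e_t+\epsilon_*).\tag{19}$$

In the sparse version, let $u_*$ be the largest $L^4$ norm of a local accumulator, before or after rounding. Such an accumulator consists of its share of $u-u^0$, at most $w$ increments, and at most $w$ rounding errors. Hence
$$u_*\le C\sqrt{w/t}\,(e_t+\epsilon_*)+C\Delta(1+u_*).$$
For large $t_0$, this yields
$$1+u_*\le C\sqrt{w/t}\,(e_t+\epsilon_*),\tag{20}$$
so (19) holds in this version too.

There are $O(t)$ roundings in an epoch, and so $\epsilon_*\le C\Delta(e_t+\epsilon_*)$. In both versions, the stored sum $\hat u_k$ therefore satisfies
$$\|\hat u_k-u_k\|_4\le C\Delta e_t .\tag{21}$$

Since $e_t=O(t)$, every stored number has $L^4$ norm $O(t)$. The probability that any of them exceeds $t^4$ during the epoch is $O(t^{-11})$. Estimates always lie in $X$, so saturation changes $k\tilde x_k$ and $k\hat x_k$ by only $O(1)$ in $L^4$.

#### 4) Rest of the proof

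Let $\underline x_k=a+(kJ(a))^{-1}\hat u_k$, computed on unbounded grids, and let $\Xi_k=\sum_i\Xi_{i,(t,k]}$. From (7) and (16),
$$k(\underline x_k-x)=t(\tilde x_t-x)+J(a)^{-1}\left(\Xi_k(a)+\hat u_k-u_k\right)+O\left(1+t|x-a|^2\right).\tag{22}$$
Projection onto $X$ does not increase the distance to $x$. Thus (17) and (21) give
$$e_{2t}\le\left(1+C_0\operatorname{diam}X+C\Delta\right)e_t+C\sqrt t .$$
Here $C_0$ is a Taylor constant that does not grow when $X$ shrinks. Choose $X$, and then $t_0$, so that the factor is at most $1.2$. Since $1.2<\sqrt2$, we obtain $e_t=O(\sqrt t)$.

It follows that $\|a-x\|_4$ and $\|\underline x_k-x\|_4$ are $O(t^{-1/2})$. The last term in (22) is then $O(1)$ in $L^2$. By (17), replacing $J(a)^{-1}\Xi_k(a)$ with $J(x)^{-1}\Xi_k(x)$ also costs $O(1)$ in $L^2$. Since $x$ is bounded away from the boundary of $X$, projection moves $\underline x_k$ by at most $C|\underline x_k-x|^2$. Therefore
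$$\left\|k(\tilde x_k-x)-t(\tilde x_t-x)-J(x)^{-1}\Xi_k(x)\right\|_2=O\left(t^{(1-\gamma)/2}\right).$$

Sum this relation over the epochs. The terms $\Xi(x)$ add up to a centered quadratic form with blocks $K^{(\ell)}_{l-l'}$, except that blocks joining different epochs or involving the first $t_0$ slots are absent. By (3), its matrix differs from that of $S_k$ by $O(\log k)$ in Frobenius norm. Hence
$$\left\|kJ(x)(\tilde x_k-x)-S_k\right\|_2=O\left(k^{(1-\gamma)/2}\right).$$
This is (5) for the incremental version.

In the sparse version, $\hat x_k$ omits the local accumulators. By (20) and $\beta\le1-\gamma$,
$$k\|\hat x_k-\tilde x_k\|_2=O(\sqrt w)=O\left(k^{(1-\gamma)/2}\right).$$
So (5) holds there as well, and Lemma 1 completes both proofs. ∎
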